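# Global Convergence of MOD: A Maximum Principle for Dictionary Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Method of Optimal Directions (MOD) learns a dictionary by alternating sparse coding with a least-squares update. Its known convergence guarantees are local. We prove that one run of MOD, on a fixed data set and from a random initialization, recovers every atom in three settings: whitened noisy data from a tall orthonormal dictionary; noiseless data from any invertible dictionary, after whitening and a Gaussian lift to twice the dimension; and strongly noisy data from a square orthogonal dictionary. In the first two settings, the sample size and the number of iterations are polynomial, and the limit is given by a greedy matching of the initial correlations. The results hold for both greedy and standard MOD, with up to a constant fraction of nonzero coefficients. The main tool is a maximum principle for the least-squares step.

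## 1. Introduction

We show that the Method of Optimal Directions [6] can recover a whole dictionary from one random initialization, without restarts, clustering or fresh samples. To our knowledge, this is the first global convergence theorem for MOD.

The question comes from Christie, Moscoso, Novikov, Papanicolaou and Tsogka [5]. They report that *greedy MOD*, which codes by a single soft-thresholding step, finds most atoms from a random start, and they observe that no existing theory accounts for this. They analyze a one-column model, Iterative Atom Refinement (IAR), in which the least-squares coupling between columns is dropped. IAR preserves the order of its correlations with the atoms and amplifies the largest. Independent runs often find the same atom, so about $K\log K$ runs are needed for $K$ atoms. We restore the coupling and prove a monotonicity principle for all columns at once.

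Let $A=[a_1,\dots,a_K]\in\mathbb R^{N\times K}$ be the unknown dictionary and $D=[d_1,\dots,d_J]$ the current estimate. Our analysis follows the *scores*
$$
p_{kj}=\kappa_k u_{kj}^2,\qquad u_{kj}=\langle a_k,d_j\rangle,
$$
where $\kappa_k>0$ is the excess kurtosis of the data along $a_k$. Scores of unmatched atoms and columns keep their order. The largest one grows until its column has captured its atom. The least-squares step then removes that atom from the other columns, and the remaining scores are almost unchanged. MOD therefore computes the *greedy matching* of the initial scores: choose the largest entry, delete its row and column, and repeat.

The difficulty is that MOD inverts a matrix at every step and imposes no orthogonality, so errors could grow during the many steps that a capture takes. We show that, to first order, each new error between two columns is bounded by a convex combination of the two old ones. This maximum principle follows from the Cauchy–Schwarz inequality and from amplification in the one-column model.

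Earlier guarantees for alternating methods assume a good initial dictionary [1, 2, 11]. Recovery from an arbitrary or random start is known for other algorithms, including optimization over the sphere one atom at a time [7, 15] and overparametrized autoencoders [4]. The closest mechanism is the *sequential elimination* of Ben Arous, Gerbelot and Piccolo [3], who found the greedy matching in online stochastic gradient descent for tensor PCA. Ren, Nichani, Wu and Lee [14] obtained it for two-layer networks. Section 4 compares these results with ours.

Section 2 states the algorithms and the recovery theorems. Section 3 develops the maximum principle and the convergence theory, and Section 4 discusses their scope. The main proofs are in Sections 5 and 6, and Section 7 concludes. The appendices treat sampling and the square case.

## 2. The Method of Optimal Directions

### 2.1. Greedy and standard MOD

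Fix a threshold $\tau\ge1$ and let $S(v)=\operatorname{sign}(v)(|v|-\tau)_+$, applied entrywise. All unmarked norms are Euclidean or Frobenius.

**Algorithm (MOD).** The input is a data matrix $Y\in\mathbb R^{N\times M}$ and a number of columns $J$.

**(1) Initialization.** Draw a standard Gaussian $X^{(0)}\in\mathbb R^{J\times M}$. Let $D^{(0)}$ be $Y(X^{(0)})^\dagger$ with normalized columns.

**(2) Sparse coding.** With $D=D^{(n)}$, assign to each sample $y$ the code $z=z(y;D)$ solving
$$
z=S\big(D^Ty-\iota\,(D^TD-I)z\big). \tag{2.1}
$$
These codes are the columns of $X^{(n+1)}$.

**(3) Dictionary update.** Let $D^{(n+1)}$ be $Y(X^{(n+1)})^\dagger$ with normalized columns, and return to (2).

The choice $\iota=0$ is *greedy MOD*. For $\iota=1$, equation (2.1) says that $z$ minimizes $\frac12\|y-Dz\|^2+\tau\|z\|_1$, which is *standard MOD*. These are the iterations of Algorithms 2 and 1 in [5]. The ISTA step size used there cancels in the normalization. Every result below holds for both values of $\iota$.

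### 2.2. Full dictionary recovery with MOD

**Theoretical Assumptions.** The dictionary satisfies $A^TA=I_K$. The columns of $Y_0\in\mathbb R^{N\times M}$ are independent copies of $Ax+\sigma\xi$, where $\xi$ is standard Gaussian and independent of $x$. The entries of $x$ are independent and symmetric, with variances $v_k$ and
$$
\mathbb P(x_k\ne0)\le\theta:=\frac1{8\tau^2}. \tag{2.2}
$$
The number $\Lambda\ge2$ bounds $K$, $J$, $\sigma$, $1/\sigma$, every $1/v_k$, and the sub-Gaussian norms of the $x_k$. MOD is run on the whitened data
$$
Y=\hat\Sigma^{-1/2}Y_0,\qquad \hat\Sigma=Y_0Y_0^T/M .
$$

The coefficient laws are otherwise arbitrary and may differ between atoms. For $\tau=1$, the expected sparsity may range from a constant to $K/8$. The weights in the scores are
$$
\kappa_k=\frac{\mathbb Ex_k^4-3v_k^2}{(v_k+\sigma^2)^2}.
$$
They are positive because (2.2) gives $\mathbb Ex_k^4\ge8v_k^2$.

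**Theorem 2.1 (Tall dictionaries).** *There is $C=C(\tau)$ with the following property. Let $0<\eta<1$, $N\ge(\Lambda/\eta)^C$ and $M\ge N^C$. With probability at least $1-\eta$, for all $n\ge(\Lambda/\eta)^C(N+\log M)$,*
$$
\big\|d_j^{(n)}-\operatorname{sign}(u_{kj}^{(0)})\,a_k\big\|\le M^{-1/3}
$$
*for every pair $(k,j)$ in the greedy matching of the initial scores. Every unmatched column satisfies $\|A^Td_j^{(n)}\|\le M^{-1/3}$.*

Thus every atom is found exactly once whenever $J\ge K$, and $K$ need not be known. The next theorem removes the orthogonality and tallness assumptions by changing the data and the initialization. Steps (2) and (3) are unchanged.

**Theorem 2.2 (Invertible dictionaries).** *Let $A\in\mathbb R^{K\times K}$ be any invertible matrix, and let $Y_0=AX$ be noiseless, with coefficients as above and $v_k=1$. Draw independent standard Gaussian matrices $\Xi_1,\Xi_2\in\mathbb R^{K\times M}$ and $\Gamma\in\mathbb R^{K\times K}$. Run steps (2)–(3) on*
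$$
Y=\begin{pmatrix}(\hat\Sigma^{-1/2}Y_0+\Xi_1)/\sqrt2\\ \Xi_2\end{pmatrix},
\quad\text{starting from the normalized columns of}\quad
\begin{pmatrix}\varepsilon\Gamma\\ I_K\end{pmatrix}.
$$
*Let $\hat A^{(n)}$ be $\hat\Sigma^{1/2}$ times the upper block of $D^{(n)}$. There is $C=C(\tau)$ such that the following holds if $\varepsilon\le(\eta/\Lambda)^C$ and $M\ge\varepsilon^{-C}$. With probability at least $1-\eta$, there is a signed permutation matrix $P$ with*
$$
\|A^{-1}\hat A^{(n)}-P\|\le M^{-1/3}\qquad\text{for all } n\ge(\Lambda/\eta)^C(\varepsilon^{-2}+\log M).
$$

With strong noise, no extra dimensions are needed. Here our result is qualitative.

**Theorem 2.3 (Square dictionaries).** *Under the theoretical assumptions, let $N=K=J$, let the $x_k$ be identically distributed, and let $D^{(0)}$ be a uniformly random orthogonal matrix. For every $\eta>0$ there is $\sigma_0$, depending on $\eta$, $K$, $\tau$ and the coefficient law, with the following property. For each $\sigma\ge\sigma_0$ and all sufficiently large $M$, with probability at least $1-\eta$,*
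$$
\limsup_{n\to\infty}\|D^{(n)}-AP\|\le M^{-1/3}
$$
*for some signed permutation matrix $P$.*

The first two theorems are proved at the end of Section 3, and the third in Appendix B.

## 3. Monotonicity and convergence

Except in Appendix B, $X\lesssim X'$ and $X=O(X')$ mean $\|X\|\le\Lambda^CX'$, with $C$ depending only on $\tau$. We write $\asymp$ for two-sided bounds. For example, $\kappa_k\asymp1$.

Let $\Sigma$ be the covariance of $Ax+\sigma\xi$, and put $y=\Sigma^{-1/2}(Ax+\sigma\xi)$. The coordinates
$$
y_k=\langle a_k,y\rangle=\frac{x_k+\sigma\langle a_k,\xi\rangle}{\sqrt{v_k+\sigma^2}}
$$
are independent and symmetric, with variance one. The projection of $y$ on $\mathcal N=\{a_1,\dots,a_K\}^\perp$ is an independent standard Gaussian vector. Define
$$
B(D)=\mathbb E[yz^T],\qquad H(D)=\mathbb E[zz^T],
$$
and let $F(D)$ be $B(D)H(D)^{-1}$ with normalized columns. This is the population MOD map.

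With $Z$ a standard normal variable and $\phi$ its density, set
$$
\rho_0=\mathbb P(|Z|>\tau),\qquad h_0=\mathbb ES(Z)^2,\qquad c_\tau=\frac{\tau\phi(\tau)}{3\rho_0}.
$$

### 3.1. Single-atom amplification

A single unit column $q$ moves to the direction of $b=\mathbb E[yS(\langle q,y\rangle)]$. If $q\in\mathcal N$, Gaussian integration by parts gives $b=\rho_0q$, so the column stays fixed. A column correlated with one atom always turns toward that atom.

**Lemma 3.1 (Amplification).** *Let $q=ma_k+\sqrt{1-m^2}\,\omega$, where $0<m\le1$ and $\omega\in\mathcal N$ is a unit vector. Put $\rho=\mathbb P(|\langle q,y\rangle|>\tau)$. Then*
$$
b=\rho q+\frac{\Psi}{m}a_k,\qquad\text{where}\quad \Psi\gtrsim m^4\quad\text{and}\quad\langle b,q\rangle=\rho+\Psi\gtrsim1 .
$$

The proof is in Section 6.1. At $m=1$, $\Psi$ is the local stability quantity of independent component analysis [8]. We need its sign along the whole arc.

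### 3.2. Maximum principle

Call $Q=[q_1,\dots,q_J]$ *split* if its columns are unit vectors $q_j\in W_j$, where the subspaces $W_j$ are mutually orthogonal and each is spanned by an atom, a vector of $\mathcal N$, or one of each. The projections of $y$ on the $W_j$ and on their common orthogonal complement are then independent.

For such $Q$, the codes are $z_j=S(\langle q_j,y\rangle)$. Put
$$
b_j=\mathbb E[yz_j],\qquad\alpha_j=\|b_j\|,\qquad h_j=\mathbb Ez_j^2,\qquad\rho_j=\mathbb P(z_j\neq0).
$$
The matrix $H(Q)$ is diagonal, so $F(Q)$ has columns $q_j^+=b_j/\alpha_j\in W_j$. The three ratios
$$
\mu_j=\rho_j/\alpha_j,\qquad\beta_j=\alpha_j^2/h_j,\qquad\lambda_j=h_j/\alpha_j
$$
all lie in $[0,1]$:

- For $\mu_j$, this is Lemma 3.1.
- For $\beta_j$, apply Cauchy–Schwarz to $\alpha_j=\mathbb E[\langle q_j^+,y\rangle z_j]$.
- For $\lambda_j$, use $S(v)^2\le vS(v)$.

Moreover, $1\lesssim\alpha_j^2\le h_j\le1$. If $q_j$ is an atom, then $1-\mu_j\gtrsim1$. If $q_j\in\mathcal N$, then $\mu_j=1$, while $\beta_j=\beta_0$ and $\lambda_j=\lambda_0$ are constants in $(0,1)$.

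The next lemma, proved in Appendix A, lets us differentiate $F$ and compare it with the algorithm.

**Lemma 3.2 (Regularity and sampling).** *There is a radius $\gtrsim1$ such that $F$ is defined, with first and second derivatives $O(1)$, on the union $\mathcal U$ of the balls of that radius about split matrices.*

*Let $y^1,\dots,y^M$ be independent copies of $y$, with $M\ge(N\Lambda)^C$. With probability at least $1-1/M$, the following holds for all $D\in\mathcal U$ and all data $\hat y^i$ satisfying $\frac1M\sum_i\|\hat y^i-y^i\|^2\le M^{-9/10}$: one MOD step from $D$ lands within $M^{-2/5}$ of $F(D)$.*

For a matrix $Q$ with orthonormal columns and a perturbation $E=[E_1,\dots,E_J]$, write $e_{ij}=\langle q_i,E_j\rangle$ and
$$
\|E\|_Q=\max\Big\{\max_{i,j}|e_{ij}|,\ \max_j\|(I-QQ^T)E_j\|\Big\}\asymp\|E\|.
$$
At a split matrix, call $E$ *transversal* if $E_j\perp W_j$ for every $j$.

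**Proposition 3.3 (Maximum principle).** *Let $Q$ be split and $E$ transversal. Then $E^+=F'(Q)E$ is transversal, and*
$$
E_j^+=\mu_jE_j-\sum_{i\ne j}\beta_i\Big[\mu_j\langle q_i^+,E_j\rangle+\mu_i\langle q_j^+,E_i\rangle-\iota\mu_i\lambda_j(e_{ij}+e_{ji})\Big]q_i^+ . \tag{3.1}
$$
*If every $W_j$ is a line, then $(I-QQ^T)E_j^+=\mu_j(I-QQ^T)E_j$ and*
$$
|e_{ij}^+|\le\big[(1-\beta_i)\mu_j+\beta_i\mu_i\big]\max\{|e_{ij}|,|e_{ji}|\}. \tag{3.2}
$$
*If at most one $W_j$ is a plane, then, for an absolute constant $C_0$,*
$$
\|E^+\|_{F(Q)}\le\big(1+C_0\|F(Q)-Q\|\big)\|E\|_Q. \tag{3.3}
$$

*Proof.* Let a dot denote the derivative in the direction $E$, and put $g_{ij}=e_{ij}+e_{ji}$. The code is $O(\|y\|)$-Lipschitz in $D$, so we may differentiate under expectations. Almost surely, (2.1) gives
$$
\dot z_j=S'(\langle q_j,y\rangle)\Big(\langle E_j,y\rangle-\iota\sum_{i\ne j}g_{ij}z_i\Big).
$$
The second factor is centered and independent of the projection of $y$ on $W_j$. Hence $\dot H_{jj}=0$ and, for $i\ne j$,
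$$
\dot b_j=\rho_j\Big(E_j-\iota\sum_{l\ne j}g_{lj}b_l\Big),
$$
$$
\dot H_{ij}=\rho_j\big(\langle E_j,b_i\rangle-\iota g_{ij}h_i\big)+\rho_i\big(\langle E_i,b_j\rangle-\iota g_{ij}h_j\big).
$$
Column $j$ of $BH^{-1}$ is $b_j/h_j$. Its derivative is $(\dot b_j-\sum_{i\ne j}b_i\dot H_{ij}/h_i)/h_j$, which is orthogonal to $W_j$. Dividing by the length $\alpha_j/h_j$ gives (3.1).

Let $E^0$ be the right side of (3.1) with every $q_i^+$ replaced by $q_i$. Then $(I-QQ^T)E_j^0=\mu_j(I-QQ^T)E_j$ and
$$
e_{ij}^0=\big[(1-\beta_i)\mu_j+\iota\beta_i\mu_i\lambda_j\big]e_{ij}-\beta_i\mu_i(1-\iota\lambda_j)\,e_{ji}. \tag{3.4}
$$
The absolute values of the two coefficients sum to $(1-\beta_i)\mu_j+\beta_i\mu_i\le1$. Thus $\|E^0\|_Q\le\|E\|_Q$. When all $W_j$ are lines, $E^+=E^0$, which proves (3.2).

Now let $W_l$ be the only plane, and put $\Delta=\|q_l^+-q_l\|$. The projection of any $E_j$ on $W_l$ has length at most $2\|E\|_Q$. For $j\ne l$, only the term $i=l$ contributes to $E_j^+-E_j^0$, and its length is at most an absolute constant times $\Delta\|E\|_Q$. For $j=l$, the difference is a combination of the $q_i$ with coefficients at most $2\Delta\|E\|_Q$. Finally, replacing $q_l$ by $q_l^+$ multiplies the norm $\|\cdot\|_Q$ by at most $1+4\Delta$. These three bounds give (3.3). ∎

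### 3.3. Monotonicity of the scores

Let $\mathcal M_r$ be the manifold of $N\times J$ matrices with orthonormal columns whose first $r$ columns are $a_1,\dots,a_r$. For $D$ near $\mathcal M_r$, let $Q=\Pi_r(D)$ be the nearest point of $\mathcal M_r$, and set
$$
w_r(D)=\|D-Q\|_Q,\qquad \nu_r(D)=\max_{k,j>r}|u_{kj}| .
$$
The maximum over an empty set is zero. We call the entries $u_{kj}$ with $k,j>r$ *free*.

**Lemma 3.4 (Decoupling).** *There are $\gamma\gtrsim1$ and $C=C(\tau)$ with the following property. Suppose that $w=w_r(D)$, $\nu=\nu_r(D)$ and $\delta$ are at most $\Lambda^{-C}$. Then $D\in\mathcal U$, and every $D^+$ with $\|D^+-F(D)\|\le\delta$ satisfies*
$$
w_r(D^+)\le(1-\gamma)w+O(\nu^4+\delta), \tag{3.5}
$$
$$
u_{kj}^+=u_{kj}+c_\tau\kappa_ku_{kj}^3+O(\nu^5+\nu w+w^2+\delta)\qquad(k,j>r). \tag{3.6}
$$

The proof is in Section 6.2. To leading order, every free score obeys the same increasing map $p\mapsto p+2c_\tau p^2$. We measure deviations from this rule by the *clocks*
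$$
T_{kj}^{(n)}=n+\frac1{2c_\tau p_{kj}^{(n)}},\qquad T_{kj}=T_{kj}^{(0)}.
$$
A clock predicts when its entry will become large. The proof of convergence shows that the free clocks hardly move.

### 3.4. Convergence to the greedy matching

Call a matrix $D$ with unit columns *$\varepsilon$-generic* if
$$
\|D^TD-I\|\le\Lambda\varepsilon,\qquad \varepsilon/\Lambda\le|u_{kj}|\le\Lambda\varepsilon\quad\text{for all }k,j,
$$
and any two of its scores differ by at least $\varepsilon^2/\Lambda$. Put $R=\min(K,J)$.

**Theorem 3.5 (Convergence of MOD).** *There is $C=C(\tau)$ such that the following holds for $\varepsilon\le\Lambda^{-C}$ and $\delta\le\varepsilon^4$. Let $D^{(0)}$ be $\varepsilon$-generic. Let $D^{(n)}$ be any sequence of matrices with unit columns such that*
$$
\|D^{(n+1)}-F(D^{(n)})\|\le\delta\qquad\text{whenever }D^{(n)}\in\mathcal U .
$$
*Choose labels and signs so that the greedy matching is $(1,1),\dots,(R,R)$, in this order, and $u_{rr}^{(0)}>0$. Then there are times $n_r=(1+O(\varepsilon^{1/10}))T_{rr}$, $1\le r\le R$, such that:*

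1. *Up to time $n_r$, the scores $p_{kj}$ with $k,j>r$ keep their initial order.*
2. *From time $n_r$ on, $\|d_r^{(n)}-a_r\|\lesssim\varepsilon^{9/10}$.*
3. *For $n\ge n_R$, we have $w_R(D^{(n)})\le(1-\gamma)^{n-n_R}+O(\delta)$.*

The proof is in Section 5. The errors of size $\delta$ are arbitrary, which is why the same samples can be used at every step.

### 3.5. Full dictionary recovery

*Proof of Theorem 2.1.* Replace $\Lambda$ by $\Lambda/\eta$. The whitened samples are $\hat y^i=\hat\Sigma^{-1/2}\Sigma^{1/2}y^i$. The eigenvalues of $\Sigma$ are $\asymp1$, and Bernstein's inequality gives $\|\hat\Sigma-\Sigma\|\lesssim N\sqrt{\log M/M}$ with probability at least $1-1/M$. So the data satisfy the hypothesis of Lemma 3.2, and we may take $\delta=M^{-2/5}$.

Since $YY^T=MI$, the matrix $\Gamma=Y(X^{(0)})^T/\sqrt M$ is standard Gaussian. In particular, the numbers $g_{kj}=\langle a_k,\Gamma_j\rangle$ are independent standard normal variables. With probability at least $1-\eta/2$, all of the following hold:

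- Both $\Gamma^T\Gamma/N$ and $X^{(0)}(X^{(0)})^T/M$ equal $I_J+O(N^{-1/2})$.
- Every $|g_{kj}|\asymp1$.
- Any two of the numbers $\sqrt{\kappa_k}\,|g_{kj}|$ differ by $\gtrsim1$.

The upper bounds follow from Chebyshev's inequality, and the lower bounds from a union bound, since the densities are $O(1)$. On this event,
$$
D^{(0)}=N^{-1/2}\,\Gamma\,\big(I_J+O(N^{-1/2})\big).
$$
Hence $D^{(0)}$ is $\varepsilon$-generic for $\varepsilon=N^{-1/2}$, after replacing $\Lambda$ by a fixed power of itself. Part 3 of Theorem 3.5, with $n_R\lesssim N$, gives the result. ∎

*Proof of Theorem 2.2.* Again replace $\Lambda$ by $\Lambda/\eta$. Put $\hat C=XX^T/M$. With probability at least $1-1/M$, we have $\hat C=I+O(\sqrt{\log M/M})$. The matrix $U=\hat\Sigma^{-1/2}A\hat C^{1/2}$ is orthogonal, and $\hat\Sigma^{-1/2}Y_0=U\hat C^{-1/2}X$.

MOD commutes with rotations, so we may multiply the upper blocks of the data and iterates by $U^T$. The matrices $U^T\Xi_1$ and $U^T\Gamma$ are still standard Gaussian and independent of $X$. The rotated data therefore satisfy the hypothesis of Lemma 3.2, with $N=2K$, $\sigma=1$, and the first $K$ coordinate vectors as atoms.

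The initial correlations are $\varepsilon g_{kj}(1+O(\varepsilon^2))$, with independent standard normal $g_{kj}$. As above, the start is $\varepsilon$-generic with probability at least $1-\eta/2$, and Theorem 3.5 applies. Finally, $A^{-1}\hat\Sigma^{1/2}=\hat C^{1/2}U^T$, so $A^{-1}\hat A^{(n)}$ is $\hat C^{1/2}$ times the rotated upper block. ∎

## 4. Crossing the initialization barrier

### 4.1. Relation to existing optimization theory

The greedy matching, and the ordering of directions by their blow-up times, appear in [3, 14]. In [3], the number of directions is fixed, and orthogonality is enforced after each small gradient step. In [14], that number may be a small power of the dimension, as in Theorem 2.1, and the network is logarithmically overparametrized. Both use fresh samples at every step.

MOD has no step size and no orthogonality constraint. Proposition 3.3 shows that its least-squares step keeps the columns apart by itself, with exactly $K$ columns and a fixed data set.

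Complete dictionaries can already be learned in polynomial time by other methods [15]. Theorem 2.2 shows that the MOD iteration suffices. We do not claim better sample complexity.

### 4.2. From IAR back to MOD

The results support the view in [5] that one-column amplification drives greedy MOD. The one-column bound $\mu_j\le1$ is exactly what (3.2) needs in order to control all pairs of columns.

In our settings, standard MOD succeeds too, because the two coding rules agree at matrices with orthonormal columns. The experiments in [5], where the two algorithms behave differently, lie outside these settings.

Our proofs need noise, either present in the data or added to them. They do not cover unmodified noiseless data, overcomplete dictionaries, or dependent coefficients such as the full combinatorial data of [5]. Independent nonsymmetric coefficients, including binary ones, can be symmetrized by subtracting samples in pairs. This at most doubles the probability in (2.2).

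## 5. Proof of Theorem 3.5

Set
$$
\zeta=\varepsilon^{2/5},\qquad\ell=\varepsilon^{-19/10},\qquad T_{00}=0 .
$$
By genericity, $T_{kj}\asymp\varepsilon^{-2}$ for $k,j\ge1$, and any two initial clocks differ by $\gtrsim\varepsilon^{-2}$. Since $\varepsilon\le\Lambda^{-C}$, these gaps are much larger than $R\ell$.

We prove by induction on $r$ that there is a time $n_r$ such that
$$
|n_r-T_{rr}|\le r\ell,\qquad w_r(D^{(n_r)})\le\varepsilon^{9/10},\qquad|T_{kj}^{(n_r)}-T_{kj}|\le r\ell\quad(k,j>r), \tag{5.1}
$$
and every free entry has its initial sign. This holds for $r=0$ with $n_0=0$. Suppose it holds for some $r<R$. Put $i=r+1$ and $m_n=u_{ii}^{(n)}$. No implicit constant below depends on $r$.

**Step 1: The leading score separates.** Let $n'$ be the first time after $n_r$ at which $m_n\ge\zeta$, or a free entry has lost its initial sign, or a free clock has moved by more than $\ell/3$ since time $n_r$.

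For $n_r\le n<n'$, the clock $T_{ii}^{(n)}$ is the smallest free clock, by a margin $\gtrsim\varepsilon^{-2}$. Also $n<T_{ii}^{(n)}\lesssim\varepsilon^{-2}$. Therefore
$$
n'\lesssim\varepsilon^{-2},\qquad\varepsilon\lesssim m_n<\zeta,\qquad|u_{kj}^{(n)}|\asymp\varepsilon\ \text{ for every other free entry}. \tag{5.2}
$$
In particular, $\nu_r\lesssim m_n$ and $\delta\lesssim m_n^4$. Write $w^{(n)}=w_r(D^{(n)})$, and let all sums run over $n_r\le n<n'$. Applying (3.5) inductively gives
$$
w^{(n)}\le(1-\gamma)^{n-n_r}\varepsilon^{9/10}+O(\zeta^4)\quad(n\le n'),\qquad\sum w^{(n)}\lesssim\varepsilon^{9/10}+\sum m_n^4 . \tag{5.3}
$$

Let $\mathcal E_n$ be the largest absolute error in (3.6) at step $n$, and put $\mathcal E=\sum\mathcal E_n$. Since $\mathcal E_n\lesssim m_n^5+\zeta w^{(n)}+\delta$, we obtain
$$
\mathcal E\lesssim\zeta^2\sum m_n^3+\varepsilon^{13/10}.
$$
We have $m_{n'}\le2\zeta$, so summing (3.6) for the leading entry gives $\sum m_n^3\lesssim\zeta+\mathcal E$. Combining the two inequalities yields $\mathcal E\lesssim\varepsilon^{6/5}$.

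The relative change of a free entry in one step is thus $O(\varepsilon^{1/5})$, and no sign changes. Expanding $u^{-2}$ in (3.6) gives
$$
|T_{kj}^{(n+1)}-T_{kj}^{(n)}|\lesssim|u_{kj}^{(n)}|^2+\mathcal E_n/|u_{kj}^{(n)}|^3 .
$$
By (5.2), the total movement of a free clock is
$$
O(\varepsilon^{-2}\zeta^2+\varepsilon^{-3}\mathcal E)=O(\varepsilon^{-9/5})<\ell/3 .
$$

Hence the period ends because $m_{n'}\in[\zeta,2\zeta]$. The other free entries are still $\asymp\varepsilon$. Since $n'=T_{ii}^{(n')}-O(\zeta^{-2})$,
$$
|n'-T_{ii}|\le(r+\tfrac12)\ell .
$$
It follows that $n'-n_r\gtrsim\varepsilon^{-2}$, and (5.3) gives $w^{(n')}\le\varepsilon$.

**Step 2: The atom is captured.** At time $n'$, the projections on $\mathcal N$ of the columns $j\ge i$ have length at least $1/2$ and pairwise inner products $O(\varepsilon)$. Orthonormalize them to obtain vectors $\omega_j$. Fix the subspaces
$$
W_j=\operatorname{span}(a_j)\ \ (j<i),\qquad W_i=\operatorname{span}(a_i,\omega_i),\qquad W_j=\operatorname{span}(\omega_j)\ \ (j>i).
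$$
For $n\ge n'$, let $E_j^{(n)}$ be the component of $d_j^{(n)}$ orthogonal to $W_j$. Let $q_j^{(n)}$ be its normalized projection on $W_j$. Then $Q^{(n)}$ is split, $E^{(n)}$ is transversal, and $\|E^{(n')}\|\lesssim\varepsilon$.

The columns have unit length, so $D^{(n)}=Q^{(n)}+E^{(n)}+O(\|E^{(n)}\|^2)$. While $E^{(n)}$ is small, Taylor's formula and Proposition 3.3 give
$$
\begin{aligned}
Q^{(n+1)}&=F(Q^{(n)})+O(\|E^{(n)}\|^2+\delta),\\
E^{(n+1)}&=F'(Q^{(n)})E^{(n)}+O(\|E^{(n)}\|^2+\delta).
\end{aligned} \tag{5.4}
$$

Write $q_i^{(n)}=\cos\chi_n\,a_i+\sin\chi_n\,\omega_i$, so that $\cos\chi_{n'}\ge\zeta$. Let $n_i$ be the first time after $n'$ at which $\chi_n\le\varepsilon$ or $\|E^{(n)}\|>\varepsilon^{19/20}$.

By Lemma 3.1 and $\alpha_i\le1$, the map $F$ turns $q_i$ toward $a_i$, without passing it, through an angle $\gtrsim\cos^3\chi\sin\chi$. When $\cos\chi\ge\zeta$ and $\chi>\varepsilon$, this angle is $\gtrsim\varepsilon^{6/5}$. Before $n_i$, the errors in (5.4) are $O(\varepsilon^{19/10})$, which is less than half that angle. By induction, for $n'\le n<n_i$,
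$$
\chi_n-\chi_{n+1}\ge\tfrac12\|F(Q^{(n)})-Q^{(n)}\|\gtrsim\cos^3\chi_n\sin\chi_n . \tag{5.5}
$$

The angle therefore reaches $\pi/4$ in $O(\zeta^{-2})$ steps and then decreases geometrically. Thus $n_i-n'\lesssim\varepsilon^{-4/5}$. Summing (5.5) also gives $\sum_n\|F(Q^{(n)})-Q^{(n)}\|\le4$. The product of the factors in (3.3) is consequently at most $e^{4C_0}$, and
$$
\|E^{(n)}\|\lesssim\varepsilon+\varepsilon^{-4/5}\varepsilon^{19/10}\lesssim\varepsilon\qquad(n'\le n\le n_i). \tag{5.6}
$$
So the period ends with $|\chi_{n_i}|\le\varepsilon$. Hence $w_i(D^{(n_i)})=O(\varepsilon)\le\varepsilon^{9/10}$ and $|n_i-T_{ii}|\le i\ell$.

**Step 3: The remaining scores keep their order.** Let $k,j>i$. The atom $a_k$ is orthogonal to all the subspaces of Step 2, and $\mu_j=1$. By (3.1), (5.4) and (5.6), the entry $u_{kj}$ changes by $O(\varepsilon^2)$ per step during the capture. Its total change is $O(\varepsilon^{6/5})$. Its sign is preserved, and its clock moves by $O(\varepsilon^{-9/5})<\ell/3$. This proves (5.1) for $r+1$.

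The bounds on the clocks hold at all intermediate times, which gives part 1. After time $n_R$ there are no free entries, so (3.5) gives part 3. Part 2 follows from (5.3), (5.6) and part 3. ∎

## 6. Proofs of the amplification and decoupling lemmas

### 6.1. Proof of Lemma 3.1

Put $L=\langle q,y\rangle$ and $\Psi=\mathbb E[LS(L)-S'(L)]$. By independence, $b\in\operatorname{span}(a_k,\omega)$. Gaussian integration by parts gives $\langle b,\omega\rangle=\rho\sqrt{1-m^2}$, and $\langle b,q\rangle=\rho+\Psi$ by definition. These identities give the formula for $b$.

By (2.2), $L$ has the law of $\epsilon V+sZ$, with independent variables $\epsilon\sim\operatorname{Bernoulli}(\theta)$, $V$ symmetric, and $Z$ standard normal. Here
$$
\theta\,\mathbb EV^2=t^2:=\frac{m^2v_k}{v_k+\sigma^2}\asymp m^2,\qquad s^2=1-t^2 .
$$
Define
$$
\rho_*=\mathbb P(|sZ|>\tau),\qquad\psi(v)=\mathbb P(|v+sZ|>\tau)-\rho_*,\qquad\bar\psi(v)=\int_0^v\psi .
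$$
Then $\mathbb ES(v+sZ)=\rho_*v+\bar\psi(v)$ and $\rho=\rho_*+\theta\,\mathbb E\psi(V)$. Since $\mathbb E[sZS(L)]=s^2\rho$,
$$
\Psi=\theta\,\mathbb E[V\bar\psi(V)]-\theta t^2\,\mathbb E\psi(V). \tag{6.1}
$$
The function $\psi$ is even. It increases on $[0,\infty)$, because
$$
\psi'(v)=\frac2s\,\phi(\tau/s)\,e^{-v^2/(2s^2)}\sinh(\tau v/s^2). \tag{6.2}
$$

**Case $t^2\le1/2$.** From (6.2) and $x\coth x\le1+x$, for $v>0$,
$$
\frac{v\psi''(v)}{\psi'(v)}\le1+\frac{\tau v-v^2}{s^2}\le1+\frac{\tau^2}2 .
$$
Multiplying by $\psi'$ and integrating twice gives
$$
v\psi(v)\le(3+\tau^2/2)\,\bar\psi(v)\le\frac{\bar\psi(v)}{2\theta}.
$$
Both $V^2$ and $\psi(V)$ increase with $|V|$, so they are nonnegatively correlated. Thus $t^2\,\mathbb E\psi(V)\le\theta\,\mathbb E[V^2\psi(V)]$. Substituting both bounds in (6.1),
$$
\Psi\ge\theta^2\,\mathbb E[V^2\psi(V)]\ge\theta^2\psi(t)\,(\mathbb EV^2-t^2)\gtrsim t^4 .
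$$
The last step uses $\psi(t)\gtrsim t^2$, which follows from (6.2). Also $\rho\ge\rho_*\gtrsim1$.

**Case $t^2>1/2$.** Since $|S(v)-v|\le\tau$, we have $v\bar\psi(v)\ge(1-\rho_*)v^2-\tau|v|$. Moreover, $\psi\le1-\rho_*$ and $\theta\,\mathbb E|V|\le t\sqrt\theta$. So (6.1) gives
$$
\Psi\ge(1-\rho_*)(1-\theta)t^2-\tau\sqrt\theta\,t\ge\Big(\frac23\cdot\frac78-\frac12\Big)t^2\ge\frac1{24}.
$$
Both assertions follow in each case. ∎

### 6.2. Proof of Lemma 3.4

The projection $\Pi_r$ replaces the first $r$ columns by $a_1,\dots,a_r$. It projects the other columns off these atoms and takes their polar factor. Hence it has bounded first and second derivatives near $\mathcal M_r$. On $\mathcal M_r$, its derivative is the projection onto the tangent space. The normal space at $Q$ consists of the matrices $E$ with
$$
E_j\in\operatorname{span}Q\quad(j>r),\qquad e_{ij}=e_{ji}\quad(i,j>r). \tag{6.3}
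$$

Write $D=Q+E$, where $Q=\Pi_r(D)$. By (6.3), the free entries of $Q$ are $O(\nu)$ and differ from those of $D$ by $O(\nu w)$. Project the last $J-r$ columns of $Q$ on $\mathcal N$ and take their polar factor. This gives a split matrix $Q_0\in\mathcal M_r$, all of whose subspaces are lines, with $\|Q-Q_0\|\lesssim\nu$. In particular, $D\in\mathcal U$.

**Step 1: The map on $\mathcal M_r$.** At $Q$, the code is $S(Q^Ty)$. Each of the first $r$ codes is centered and independent of all the others. So $F(Q)$ retains the first $r$ columns, and its other columns are orthogonal to them.

Let $V$ be the matrix of free entries of $Q$, and put $y'=(y_k)_{r<k\le K}$. The last $J-r$ coordinates of $Q^Ty$ equal $V^Ty'+g$, where $g\sim N(0,I-V^TV)$ is independent of $y'$. The functions
$$
f_j(v)=\mathbb ES(v_j+g_j),\qquad f_{jl}(v)=\mathbb E[S(v_j+g_j)S(v_l+g_l)]
$$
are smooth, with derivatives up to order five bounded by $O(1+\|v\|^2)$.

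If $y'$ were standard Gaussian, we would have $b_j=\rho_0q_j$ and $H_{jl}=h_0\mathbf 1_{j=l}$ exactly. The moments of $y'$ agree with Gaussian moments through order three. Taylor expansion at $v=0$ therefore gives
$$
H_{jl}=h_0\mathbf 1_{j=l}+O(\nu^4),\qquad\mathbb ES'(\langle q_j,y\rangle)=\rho_0+O(\nu^4).
$$
By Gaussian integration by parts, the second identity shows that $b_j$ and $\rho_0q_j$ have the same projection on $\mathcal N$ up to $O(\nu^4)$.

The function $f_j$ depends only on $v_j$ and is odd. Its third derivative at zero is $2\tau\phi(\tau)+O(\nu^2)$. Also, $\mathbb E[y_k(V^Ty')_j^3]$ exceeds its Gaussian value by $\kappa_kV_{kj}^3$. Expanding through order four gives
$$
\langle a_k,b_j\rangle=\rho_0\big(V_{kj}+c_\tau\kappa_kV_{kj}^3\big)+O(\nu^5).
$$

The vectors $b_j/\rho_0$, $j>r$, thus have Gram matrix $I+O(\nu^4)$. The least-squares step and normalization multiply them on the right by a matrix $I+O(\nu^4)$. Consequently,
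$$
\langle a_k,F(Q)_j\rangle=V_{kj}+c_\tau\kappa_kV_{kj}^3+O(\nu^5), \tag{6.4}
$$
and $F(Q)=Q_1+O(\nu^4)$ for some $Q_1\in\mathcal M_r$ with $\|Q_1-Q_0\|\lesssim\nu$.

**Step 2: Contraction of the normal space.** Slightly rescaling the columns of $Q_0$ does not change $F(Q_0)$, because the codes remain odd functions of independent coordinates. Hence $F'(Q_0)$ annihilates the components $e_{jj}q_j$. Proposition 3.3 controls the remaining components of a normal vector:

- If $j\le r$, the component of $E_j$ outside $\operatorname{span}Q_0$ is multiplied by $\mu_j$.
- If $i\le r$, the factor in (3.2) is at most $1-\beta_i(1-\mu_i)$.
- If $j\le r<i$, that factor is $1-(1-\beta_0)(1-\mu_j)$.
- If $i,j>r$, equation (3.4) multiplies $e_{ij}=e_{ji}$ by the constant $1-2\beta_0(1-\iota\lambda_0)\in(-1,1)$.

Thus $F'(Q_0)$ preserves the normal space (6.3) at $Q_0$. It contracts that space in $\|\cdot\|_{Q_0}$ by a factor $1-2\gamma$, for some $\gamma\gtrsim1$.

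**Step 3: Combining the estimates.** Let $\tilde E$ be the projection of $E$ on the normal space at $Q_0$, and put $\tilde E^+=F'(Q_0)\tilde E$. Then $\|E-\tilde E\|\lesssim\nu w$, and Lemma 3.2 gives
$$
D^+=F(Q)+\tilde E^++O(\nu w+w^2+\delta).
$$
For $j>r$, the column $\tilde E_j^+$ lies in $\operatorname{span}Q_0$, which is orthogonal to every $a_k$ with $k>r$. Together with (6.4), this proves (3.6).

Expanding $\Pi_r$ at $Q_1$ gives
$$
D^+-\Pi_r(D^+)=\tilde E^++O(\nu^4+\nu w+w^2+\delta),\qquad\Pi_r(D^+)=Q_0+O(\nu+w+\delta).
$$
Therefore $w_r(D^+)\le(1-2\gamma)w+O(\nu^4+\nu w+w^2+\delta)$. For small enough $\nu$ and $w$, the terms $O(\nu w+w^2)$ are at most $\gamma w$. This proves (3.5). ∎

## 7. Conclusions

The monotonicity principle of [5] extends from one column to the full MOD iteration. Sparsity makes each column turn toward an atom, and the maximum principle keeps the other columns under control while it does so. From a nearly orthonormal start with small, separated correlations, one run recovers the dictionary, in an order and at times determined by the initialization.

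Two questions remain open. The first is whether Theorem 2.3 holds with polynomial bounds. The second is what fraction of the atoms one run recovers from unmodified noiseless data, where captures may overlap in time.

## Appendix A. Regularity and sampling

We prove Lemma 3.2. Write $G=D^TD$, and consider matrices with $\|G-I\|_{\rm op}\le1/2$. Equation (2.1) is then the fixed-point equation of a contraction, so
$$
\|z(y;D)\|\lesssim\|y\|,\qquad\|z(y;D)-z(\tilde y;\tilde D)\|\lesssim\|y-\tilde y\|+\|y\|\,\|D-\tilde D\|. \tag{A.1}
$$

**Step 1 (derivatives).** To bound derivatives at $D_0$ in two given directions, restrict to the span of the atoms and the columns of these three matrices. The remaining component of $y$ is independent and centered, so it contributes nothing. We may thus assume $N\le K+3J$.

Append to $D$ an orthonormal basis of $(\operatorname{span}D_0)^\perp$, obtaining a square matrix $\bar D$. For $D$ near $D_0$, the map
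$$
\mathcal T_D(v,v')=\bar D^{-T}\big(v+\iota(G-I)S(v),\ v'\big)
$$
is a bi-Lipschitz bijection of $\mathbb R^N$. The code of $\mathcal T_D(v,v')$ is $S(v)$, which does not depend on $D$. The Jacobian is
$$
\mathcal J_D=\det\big(I+\iota(G-I)\operatorname{diag}S'(v)\big)/|\det\bar D| .
$$
If $\varrho$ is the density of $y$, then
$$
B=\int\mathcal T_D\,S(v)^T\varrho(\mathcal T_D)\,\mathcal J_D\,dv\,dv',\qquad
H=\int S(v)S(v)^T\varrho(\mathcal T_D)\,\mathcal J_D\,dv\,dv' . \tag{A.2}
$$

The first two derivatives in $D$ of $\mathcal T_D$ are $O(\|\mathcal T_D\|)$, and those of $\log\mathcal J_D$ are $O(1)$. The density $\varrho$ is the convolution of a sub-Gaussian law with a Gaussian of covariance $\gtrsim I$. It is therefore a Schwartz function, with
$$
\int(1+\|y\|)^4\|\nabla^l\varrho(y)\|\,dy\lesssim1\qquad(l\le2).
$$
Differentiating (A.2) and changing variables back shows that the first two derivatives of $B$ and $H$ are $O(1)$.

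At a split matrix, $H\gtrsim I$, and the columns of $BH^{-1}$ have length $1/\lambda_j\ge1$. Comparable bounds persist in a ball of radius $\gtrsim1$. This proves the first assertion.

**Step 2 (sampling).** By (A.1), the entries of $yz^T$ and $zz^T$ have subexponential norm $O(N)$. Apply Bernstein's inequality on a $1/M$-net of the matrices $D$. The logarithm of its cardinality is $O(N\log M)$. Then use (A.1) to pass to all $D$, and from $y^i$ to $\hat y^i$.

With probability at least $1-1/M$, the empirical versions of $B$ and $H$ satisfy
$$
\sup_{\|G-I\|_{\rm op}\le1/2}\big(\|\hat B-B\|+\|\hat H-H\|\big)\lesssim N^2M^{-9/20}. \tag{A.3}
$$
One MOD step normalizes the columns of $\hat B\hat H^{-1}$. The lower bounds in Step 1 now give the second assertion. ∎

## Appendix B. Square dictionaries in strong noise

We prove Theorem 2.3 by reducing MOD to the gradient flow of
$$
f(Q)=\tfrac14\sum_{k,j}Q_{kj}^4
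$$
on the orthogonal group, the objective studied in [16]. Rotate so that $A=I$. In this appendix, constants may depend on $K$, $\tau$ and the coefficient law, but not on $\sigma$. The common excess kurtosis $\kappa$ is of order $\sigma^{-4}$.

**Step 1 (expansion).** Expanding the characteristic function of $y$ in powers of $1/\sigma$ gives, in the Schwartz topology,
$$
\varrho=\varrho_0+\frac\kappa{24}\sum_k\partial_k^4\varrho_0+O(\kappa^{3/2}),
$$
where $\varrho_0$ is the standard Gaussian density. By (A.2),
$$
F=F_0+\kappa F_1+O(\kappa^{3/2})
$$
in $C^2$ on a fixed neighborhood of the orthogonal group. Here $F_0$ is the MOD map for pure noise.

For pure noise, every orthogonal $Q$ is split and fixed. By Step 2 of Section 6.2, $F_0'(Q)$ preserves the normal space and contracts it by a fixed factor in the Frobenius norm.

At an orthogonal $Q$, integration by parts gives
$$
B=\rho_0\big(Q+c_\tau\kappa Q^{\circ3}\big)+\kappa QL+O(\kappa^{3/2}),
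$$
where $Q^{\circ3}$ is the entrywise cube and $L$ is diagonal. The first-order contributions of $L$, of $H^{-1}$ and of the normalization all equal $Q$ times a symmetric matrix, so they are normal vectors. The tangential part of $F_1(Q)$ is therefore $c_\tau\operatorname{grad}f(Q)$.

For $D$ near the group, let $Q$ be its polar factor and put $w=\|D-Q\|$. Let $\Delta$ be the distance from $Q$ to the signed permutation matrices. Both $F$ and $F_0$ fix these matrices, so $F_1$ and the remainder vanish there. A step with error $\delta$ thus satisfies, for a constant $\gamma>0$,
$$
\begin{aligned}
w^+&\le(1-\gamma)w+O(\kappa\Delta+\delta),\\
Q^+&=Q+c_\tau\kappa\operatorname{grad}f(Q)+O(\kappa^{3/2}\Delta+\kappa w+w^2+\delta).
\end{aligned} \tag{B.1}
$$
For fixed $\sigma$, (A.3) allows $\delta=M^{-2/5}\le\kappa^2$ with probability tending to one as $M\to\infty$. Starting from $w=0$, we then have $w=O(\kappa)$ at all times. So (B.1) is an Euler scheme for the gradient flow, with step $c_\tau\kappa$ and local error $O(\kappa^{3/2})$.

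**Step 2 (the limiting flow).** It is known that $f$ has no spurious local maxima [9, 12]. We include a short proof of the strict saddle property that we need.

At a critical point, $T=Q^TQ^{\circ3}$ is symmetric. For skew-symmetric $\Omega$, the second derivative of $f$ along $Qe^{t\Omega}$ is
$$
f''=3\sum_{k,l}Q_{kl}^2(Q\Omega)_{kl}^2+\operatorname{tr}(T\Omega^2).
$$
At a signed permutation matrix, this equals $-\|\Omega\|^2$.

At any other critical point, let $m=Q_{ij}$ have the largest modulus among entries of modulus less than one. Then $m\ne0$. Put $p=Q^Te_i$ and $\Omega=pe_j^T-e_jp^T$, where $e_i,e_j$ are coordinate vectors. Let $s$ be the sum of the fourth powers of the other entries in row $i$ and column $j$, so $0\le s\le2m^2(1-m^2)$.

Symmetry of $T$ gives
$$
\operatorname{tr}(T\Omega^2)=2m\,p^TTe_j-p^TTp-T_{jj}=-s .
$$
Keeping only row $i$ and column $j$ in the first sum, we obtain
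$$
f''\ge3m^2(1-m^2)^2+(3m^2-1)s .
$$
This is positive if $m^2\ge1/3$. Otherwise it is at least $m^2(1-m^2)(1+3m^2)>0$.

We use two standard results. Every orbit of an analytic gradient flow on a compact analytic manifold converges to a critical point [13]. For a diffeomorphism, the orbits converging to fixed points with an eigenvalue of modulus greater than one start in a null set [10]. Apply the second result to the time-one map of the flow. It follows that almost every orbit converges to a signed permutation matrix.

**Step 3 (convergence).** Choose a small $\Delta_0>0$ such that $f$ is strongly concave within distance $4\Delta_0$ of each signed permutation matrix. By Step 2, there is a time $t_0$ at which the flow has $\Delta\le\Delta_0$ with probability at least $1-\eta/2$. For small $\kappa$, Gronwall's inequality then gives $\Delta\le2\Delta_0$ after $\lceil t_0/(c_\tau\kappa)\rceil$ steps of (B.1).

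In this neighborhood, (B.1) and $w=O(\kappa)$ give $\Delta^+\le(1-c\kappa)\Delta+O(\kappa w+\delta)$ for a constant $c>0$. Combining this with the first line of (B.1), for small $\kappa$,
$$
\Delta^++\sqrt\kappa\,w^+\le(1-c\kappa/2)\big(\Delta+\sqrt\kappa\,w\big)+O(\delta).
$$
The iterates therefore stay near one signed permutation matrix $P$, and $\limsup_n\|D^{(n)}-P\|=O(\delta/\kappa^{3/2})$. This is at most $M^{-1/3}$ for large $M$. ∎
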